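\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sbar}{\overline{S_k}}

\begin{document}
\title{Sparse PCA by Determinant Optimisation\\ can have no Solution on Open Sets of Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) can be performed by maximising a ratio of determinants that depends only on the span of the loadings. This suggests a formulation of sparse PCA in which the loadings are sparse and linearly independent, but need not be orthogonal. We ask whether the resulting program has a solution.

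For one or two components it always does, and for three or more it need not. Our main result is that this failure can survive every small perturbation of the data. For each sufficiently large number $p$ of components, and all but $O(p^4)$ sparsity levels, there is an open set of data matrices with no maximiser. On this set, loadings within $\varepsilon$ of the optimal value have condition number at least of order $\varepsilon^{-a}$, where $a$ is exponential in $p$. Conversely, an exponent $2^{O(p^2\log p)}$ suffices for all data. The same holds for the explained variance, and for every positive combination of elementary symmetric polynomials.

We also show that subspaces spanned by loadings with $k$ nonzero entries can converge to one that needs order $k^2$ of them, which is the largest possible gap.
\end{abstract}

\section{Introduction}

Consider a mean-centred matrix $A\in\R^{m\times n}$ that records $n$ features of $m$ samples, and set $\Gamma=A^*A$, where the star denotes transposition. PCA selects a point of the Grassmannian $\Gr(n,p)$ of $p$-dimensional subspaces of $\R^n$, namely, the span of $p$ leading eigenvectors of $\Gamma$. Eftekhari and Hauser \cite{EH}, extending work with Matzinger \cite{HEM}, studied the function
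\begin{equation}\label{fdet}
f_{\det}(X)=\frac{\det(X^*\Gamma X)}{\det(X^*X)}
\end{equation}
on the set $\R^{n\times p}_p$ of matrices of rank $p$. For positive definite $\Gamma$, their Theorem~1 states that every local maximiser of $f_{\det}$ is global and spans a leading eigenspace.

They also considered other symmetric functions, and we work in the same generality. Fix $g=\sum_{q=1}^p w_qs_q$, where $s_q$ is the $q$th elementary symmetric polynomial of the eigenvalues and the weights $w_q\ge0$ are not all zero. For a subspace $U$ with orthonormal basis $Q$, and for $X\in\R^{n\times p}_p$, let
\[
f_\Gamma(U)=g(Q^*\Gamma Q),\qquad f_\Gamma(X)=f_\Gamma(\range(X)).
\]
The choice $g=\det$ gives \eqref{fdet}. The choice $g=\tr$ gives $\|AXX^\dagger\|_F^2$, a standard measure of the variance explained by non-orthogonal loadings \cite{SH,MB}. With $\|X\|_0$ denoting the number of nonzero entries and with $k\ge p$, our subject is the program
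\begin{equation}\label{prog}
f^\star=\sup\left\{f_\Gamma(X):\ X\in\R^{n\times p}_p,\ \|X\|_0\le k\right\}.
\end{equation}

\paragraph{Motivation.}
For $g=\det$, Program \eqref{prog} was proposed in \cite[Section 3]{EH} as a way of freeing sparse PCA from orthogonality. The proposal rests on the invariance of \eqref{fdet} under a change of basis. That invariance also means that the objective does nothing to stop the columns of $X$ from becoming dependent. In ordinary PCA one would simply pass to a better basis, but a better basis may not be sparse. Before asking about the landscape of Program \eqref{prog}, one should therefore ask whether it has a maximiser, at least for almost all data. We have not found this question in the literature.

\paragraph{Contributions.}
We show that a maximiser always exists for $p\le2$ and can fail to exist for every $p\ge3$. For every $p\ge73$ it fails on a nonempty open set of data, which includes a spiked covariance model of any prescribed strength. On this set, each further digit of accuracy in the objective asymptotically costs $2^{\Omega(p)}$ digits in the condition number of the loadings. We complement this with an upper bound that is independent of $n$ and $k$.

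\paragraph{Organisation.}
Section \ref{sec:limits} treats existence for all data, and Section \ref{sec:open} contains the main result. Section \ref{sec:nonneg} briefly treats nonnegative loadings. The theorems are proven in Sections \ref{sec:pf1} and \ref{sec:pf2}, with three lemmas deferred to the appendices.

\section{Limits of Sparse Bases}\label{sec:limits}

Let $S_k\subseteq\Gr(n,p)$ consist of the ranges of the feasible matrices in Program \eqref{prog}. Then $f^\star$ is the maximum of $f_\Gamma$ on the compact set $\Sbar$. Let $\Pi_V$ be the orthogonal projection onto $V\in\Gr(n,p)$. For $\theta>0$ and the spiked matrix $\Gamma=I+\theta\Pi_V$, we have
\begin{equation}\label{spike}
f_\Gamma(U)=g\big(\operatorname{diag}(1+\theta\cos^2\vartheta_i)_{i=1}^p\big),
\end{equation}
where the $\vartheta_i$ are the principal angles between $U$ and $V$. This function is maximised only at $U=V$. Consequently, Program \eqref{prog} has a maximiser for all data if and only if $S_k$ is closed.

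A small example shows what can go wrong. With $\mathbf1=(1,1,1)^*$ and $t=(1,2,3)^*$, the matrix
\[
X_\varepsilon=\begin{bmatrix}0&\varepsilon t-\mathbf1&\mathbf1\\ \mathbf1&0&\varepsilon t-\mathbf1\\ \varepsilon t-\mathbf1&\mathbf1&0\end{bmatrix}\in\R^{9\times3}
\]
has $18$ nonzero entries for small $\varepsilon>0$, and its columns sum to $\varepsilon(t,t,t)$. Its range thus tends to the span $V$ of $(t,t,t)$ and the plane $\{(\alpha\mathbf1,\beta\mathbf1,\gamma\mathbf1):\alpha+\beta+\gamma=0\}$. Nonzero vectors in this plane have at least six nonzero entries. Every other vector of $V$ is a multiple of $(t+\alpha\mathbf1,t+\beta\mathbf1,t+\gamma\mathbf1)$ and has at least seven, because $\alpha,\beta,\gamma$ cannot all be negative. Hence $V\notin S_{18}$.

The general results concern the sparsity levels
\begin{equation}\label{krange}
5p^4\le k\le np-5p^4.
\end{equation}
However large $n$ is, this excludes at most $10p^4$ of the values $k\le np$. The following result is proven in Section \ref{sec:pf1}.

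\begin{theorem}\label{thm:closed}\textbf{\emph{(Closedness)}}
\begin{itemize}
\item[i)] If $p\le2$, then $S_k$ is closed, and Program \eqref{prog} always has a maximiser.
\item[ii)] If $p\ge3$ and \eqref{krange} holds, then $S_k$ is not closed.
\item[iii)] Every subspace in $\Sbar$ has a basis with at most $(k+1)^2/4$ nonzero entries. For every $N\ge1$ and $(n,p,k)=(3N,2N,8N)$, some subspace in $\Sbar$ has no basis with at most $N^2/50$ nonzero entries.
\end{itemize}
\end{theorem}

In words, Part iii) says that loadings with four nonzero entries per column can approach the full PCA value even though every basis of the principal subspace has a constant fraction of nonzero entries.

Related sets are known not to be closed. Examples are tensors of bounded rank \cite{dSL}, sums of a low-rank and a sparse matrix \cite{KLPS,TTV}, and products of matrices with prescribed supports \cite{LRG}. The closest work is that of Tanner, Thompson and Vary \cite{TTV}, who construct particular matrices for which robust PCA has no solution. Part ii) is a counterpart of their theorem for sparse bases. Statements of this kind leave open whether the bad data are negligible.

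\section{Failure on Open Sets of Data}\label{sec:open}

The set $\Sbar\setminus S_k$ has smaller dimension than $S_k$, so one might expect generic data to have their optimum elsewhere. For best approximation over the complex numbers, such an expectation is justified \cite{QML}. For real tensors it is false, by a theorem of de Silva and Lim \cite{dSL}. Our main result, proven in Section \ref{sec:pf2}, shows that it is false for sparse PCA and quantifies the failure. We write $\cond(X)=\sigma_{\max}(X)/\sigma_{\min}(X)$.

\begin{theorem}\label{thm:open}\textbf{\emph{(Stable Non-existence)}}
\begin{itemize}
\item[i)] Let $p\ge73$ and $a=3^{\lfloor(p-43)/30\rfloor}$, and assume \eqref{krange}. For every $\theta>0$ there is $V\in\Gr(n,p)$ with the following property. For every symmetric $\Gamma$ in a neighbourhood of $I+\theta\Pi_V$, there is $c>0$ such that
\begin{equation}\label{main}
f^\star-f_\Gamma(X)\ \ge\ c\,\cond(X)^{-1/a}\qquad\text{for every feasible }X.
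\end{equation}
In particular, Program \eqref{prog} has no maximiser for any of these $\Gamma$.
\item[ii)] For every $p$ there is $b=(2p)^{O(p^2)}$ with the following property. For all $n$, $k$ and $\Gamma$ there is $C$ such that, for every $\varepsilon\in(0,1)$, some feasible $X$ satisfies $f^\star-f_\Gamma(X)\le\varepsilon$ and $\cond(X)\le C\varepsilon^{-b}$.
\end{itemize}
\end{theorem}

One can restore existence by adding a constraint $\cond(X)\le\kappa$, where $\kappa=1$ corresponds to orthogonal sparse PCA. By \eqref{main}, the resulting loss can decay as slowly as $\kappa^{-1/a}$. Part i) also holds when each column has its own sparsity budget, see the end of Appendix \ref{app:rigid}. Moreover, sampling noise does not remove the difficulty.

\begin{corollary}\textbf{\emph{(Gaussian Data)}}
Let $n,p,k,\theta,V$ be as in Theorem \ref{thm:open} i), and let $\Gamma$ be the sample covariance of $m>n$ independent Gaussian vectors with positive definite covariance. Then Program \eqref{prog} has no maximiser with positive probability. If the covariance is $I+\theta\Pi_V$, this probability tends to one as $m\to\infty$.
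\end{corollary}
\begin{proof}
The Wishart density is positive on the positive definite cone, which gives the first claim. The second follows from the law of large numbers.
\end{proof}

The reason for Theorem \ref{thm:open} i) is that $\Sbar$ can have a sharp edge, whose cross-section is the cusp $y^2=x^a$ and whose points are all missing from $S_k$. The tip of a cusp is the nearest point of the curve to an open set of points in the plane. The proof has to create this edge, and also to show that none of the other supports of size $k$ comes near it.

Several of the tools are classical. We encode polynomial equations by collinearities following von Staudt, as in Mn\"ev's universality theorem and its version for schemes \cite{Mnev,LV}. We record limits of spans of columns as in Magyar's configuration varieties \cite{Magyar}, and our degeneration is modelled on deformation to the normal cone \cite{Fulton}. All that we need from these constructions is proven below. Part ii) follows the standard route from quantifier elimination to a \L ojasiewicz inequality. An upper bound of a similar kind for tensors is in \cite{LL}.

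\section{Nonnegative PCA}\label{sec:nonneg}

Nonnegativity is the other structure suggested in \cite{EH}. For centred data $AX\ge0$ forces $AX=0$, so we impose only that $X\ge0$ entrywise. Here the existence question has an elementary answer.

\begin{proposition}\label{prop:nonneg}
Let $2\le p<n$. For almost every positive definite $\Gamma$, the function $f_{\det}$ has a maximiser on $\{X\in\R^{n\times p}_p:X\ge0\}$ if and only if the leading $p$-dimensional eigenspace contains a positive vector. In that case every maximiser spans this eigenspace.
\end{proposition}
\begin{proof}
Assume that $\Gamma$ has simple eigenvalues and that no eigenvector has a zero entry. A subspace containing a positive vector has a positive basis, obtained by adding large multiples of that vector to the other basis vectors. This proves sufficiency. It also shows that every subspace containing a nonzero nonnegative vector is a limit of feasible ranges.

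Now let $X$ be a maximiser. An arbitrary small change to one column leaves another column nonnegative, so it cannot increase $f_{\det}$. Hence $\nabla f_{\det}(X)=0$, that is, $\Gamma X(X^*\Gamma X)^{-1}=X(X^*X)^{-1}$, and $\range(X)$ is spanned by eigenvectors. Thus $X$ has no zero row, and its columns sum to a positive vector. All nearby subspaces are then feasible, so $X$ is an unconstrained local maximiser. By \cite[Theorem 1]{EH}, it spans the leading eigenspace.
\end{proof}

To conclude, removing orthogonality from structured PCA can remove its solutions as well. The constants in Theorem \ref{thm:open} are large and have not been optimised, and we make no claim about how often the sparse program fails on real data. The least $p$ for which it fails on an open set lies between $3$ and $73$, and we do not determine it.

\section{Proof of Theorem \ref{thm:closed}}\label{sec:pf1}

Part i) is clear for $p=1$. For $p=2$, let $U$ be a limit of subspaces in $S_k$. After passing to a subsequence, these have bases of two unit vectors with fixed supports $J_1,J_2$, where $|J_1|+|J_2|\le k$, and the basis vectors converge. If their limits are independent, then $U\in S_k$. Otherwise $U$ contains a unit vector supported in $J_1\cap J_2$. All of $U$ is supported in $J_1\cup J_2$, so $U$ has a basis with at most $|J_1\cap J_2|+|J_1\cup J_2|\le k$ nonzero entries.

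For Part iii), a subspace in $\Sbar$ is supported on at most $k$ coordinates. Its reduced echelon basis therefore has at most $p(k-p+1)\le(k+1)^2/4$ nonzero entries.

For the lower bound we use the usual random construction of a low-density parity-check matrix \cite{Gallager}. In each column of $B\in\R^{N\times2N}$, draw three positions independently and uniformly. The probability that, for some $1\le j\le N/50$, some $j$ columns have all their positions within $j$ rows is at most
\[
\sum_{1\le j\le N/50}\binom{2N}{j}\binom Nj\Big(\frac jN\Big)^{3j}\le\sum_{1\le j\le N/50}\Big(\frac{2e^2j}{N}\Big)^j\le\sum_{j\ge1}0.3^j<1.
\]
Fix positions for which this does not happen and fill them with generic numbers. By Hall's theorem, any set of at most $N/50$ columns of $B$ is independent. Every nonzero vector of $\ker B$ thus has more than $N/50$ nonzero entries.

The matrix $\left[\begin{smallmatrix}B\\ \varepsilon I\end{smallmatrix}\right]$ has at most $8N$ nonzero entries. Applying it to $\ker B$ and to $(\ker B)^\perp$ separately shows that its range tends to $\range(B)\oplus\ker B$ as $\varepsilon\to0$. Any basis of this limit contains at least $\dim\ker B\ge N$ vectors with a nonzero component in $\ker B$. This proves Part iii).

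Part ii) rests on a lemma that will also be used for Theorem \ref{thm:open}. Let $\cL$ be a family of at most $2p$ subsets $T$ of $[p]=\{1,\dots,p\}$, each with $2\le|T|<p$. Write $H_T$ for the submatrix of $H$ with columns in $T$, and define
\[
\Phi(H)=\big(H,(\range(H_T))_{T\in\cL}\big)\in\R^{p\times p}\times\prod_{T\in\cL}\Gr(p,|T|),\qquad H\in\GL(p).
\]
Let $\cC$ be the closure of the image of $\Phi$. We call a point $(H^0,(F^0_T))$ of $\cC$ \emph{separated} if the columns $h_j^0$ of $H^0$ are pairwise independent and $h^0_j\notin F^0_T$ whenever $j\notin T$. Distances between subspaces are measured through their orthogonal projections. The next lemma, proven in Appendix \ref{app:rigid}, transfers the geometry of $\cC$ near a separated point to $\Sbar$.

\begin{lemma}\label{lem:rigid}
Let $p\ge3$, assume \eqref{krange}, and let $\omega^0=(H^0,(F_T^0))\in\cC$ be separated. There are $U_0\in\Sbar$, a constant $C$, and a smooth map $U\mapsto H(U)\in\R^{p\times p}$ on a neighbourhood of $U_0$ in $\Gr(n,p)$, with $H(U_0)=H^0$, such that the following hold for all $U\in S_k$ sufficiently close to $U_0$.
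\begin{enumerate}
\item $H(U)$ is invertible, and $\Phi(H(U))\to\omega^0$ as $U\to U_0$.
\item Every feasible $X$ with range $U$ satisfies $\cond(X)\ge1/(C\sigma_{\min}(H(U)))$.
\item For every $\omega'=(H',(F'_T))\in\cC$ sufficiently close to $\omega^0$ with $H'$ singular, there is $U'\in\Sbar$ such that $H(U')$ is singular and
\[
\dist(U,U')\le C\dist(\Phi(H(U)),\omega').
\]
\end{enumerate}
\end{lemma}

Take $\cL=\emptyset$, so that $\cC=\R^{p\times p}$, and let $H^0=[e_1,\dots,e_{p-1},e_1+e_2]$. This point is separated. Since $H^0$ is singular, Item 1 gives $U_0\notin S_k$. This proves Part ii), and with it Theorem \ref{thm:closed}.

\section{Proof of Theorem \ref{thm:open}}\label{sec:pf2}

Set $d=\lfloor(p-43)/30\rfloor\ge1$, so that $a=3^d$. We start from a configuration of $p$ points whose collinearities amount to the equations $x^a=y^2=0$. It is constructed in Appendix \ref{app:config}. Ideals are taken in the ring of germs of real analytic functions.

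\begin{lemma}\label{lem:config}
There are $r<p$, a matrix $P^0\in\R^{r\times p}$ of rank $r$, and a family $\cL$ of at most $2p$ subsets of $[p]$, called lines, each with $3\le|T|<p$, such that the following hold.
\begin{enumerate}
\item The columns of $P^0$ are pairwise independent. For each line $T$, the range of $P^0_T$ has dimension two and contains no column indexed outside $T$.
\item There are analytic coordinates $(x,y,z,s)$ on $\R^{r\times p}$ centred at $P^0$, with $x,y$ scalars and $z,s$ vectors, such that the $3\times3$ minors of all the matrices $P_T$, $T\in\cL$, generate the same ideal as the entries of $\psi=(x^a,y^2,z)$.
\item Let $K=\ker P^0$, and let $K_T$ consist of the vectors of $K$ supported in $T$. Every linear map $K\to K$ that sends each $K_T$, $T\in\cL$, into itself is a multiple of the identity.
\end{enumerate}
\end{lemma}

Item 3 will force $x^a$ and $y^2$ to vanish at the same rate and with the same sign. This gives the next lemma, proven in Appendix \ref{app:cusp}.

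\begin{lemma}\label{lem:cusp}
For this family $\cL$, there are a separated point $\omega^0=(H^0,(F_T^0))\in\cC$, an analytic function $x$ near $H^0$ with $x(H^0)=0$, and a constant $C$, such that the following hold whenever $H\in\GL(p)$ and $\Phi(H)$ is sufficiently close to $\omega^0$.
\begin{enumerate}
\item $x(H)>0$ and $C^{-1}x(H)^a\le\sigma_{\min}(H)\le Cx(H)^a$.
\item There is $\omega'=(H',(F_T'))\in\cC$ with $H'$ singular and $\dist(\Phi(H),\omega')\le Cx(H)$.
\end{enumerate}
\end{lemma}

Apply Lemma \ref{lem:rigid} to $\omega^0$ and put $\tau(U)=x(H(U))$. This function is smooth near $U_0$ and vanishes at $U_0$. The inequalities $0\le\tau(U)^a\le C\sigma_{\min}(H(U))$ hold on $S_k$ near $U_0$, and extend to $\Sbar$ by continuity. On $\Sbar$ near $U_0$, therefore, $\tau\ge0$, and $\tau=0$ wherever $H(U)$ is singular.

Identify subspaces near $U_0$ with their coordinates in a chart centred at $U_0$, which is orthonormal at $U_0$ for the standard Riemannian metric. By the two lemmas, there is a new constant $C$ such that every feasible $X$ with range $U$ close to $U_0$ admits $U'\in\Sbar$ with
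\begin{equation}\label{edge}
\tau(U)>0=\tau(U'),\qquad |U-U'|\le C\tau(U),\qquad \cond(X)\ge C^{-1}\tau(U)^{-a}.
\end{equation}
Letting $U\to U_0$ in \eqref{edge} shows that $\nu=\nabla\tau(U_0)$ is nonzero. We rescale $\tau$, and adjust $C$, so that $|\nu|=1$.

We now choose the data. For $\Gamma=I+\theta\Pi_V$, the function \eqref{spike} is smooth in $(U,V)$. Its maximum over $U$ is attained at $V$ and has a value $f_{\max}$ independent of $V$. Up to fourth order in the angles, $f_{\max}-f_\Gamma(U)$ is a positive multiple of $\sum_i\vartheta_i^2$. After rescaling $g$, its Hessian in $U$ at $U=V=U_0$ is thus $-I$. As $U,V\to U_0$, it follows that
\begin{equation}\label{taylor}
f_{\max}-f_\Gamma(U)=\big(\tfrac12+o(1)\big)|U-V|^2,\qquad\nabla f_\Gamma(U)=V-U+o(|U-V|).
\end{equation}
Take $V=-\eta\nu$ and $\delta=1/(4C(1+2C))$. We claim that, for all small $\eta>0$,
\begin{align}
f_\Gamma&<f_\Gamma(U_0)&&\text{on }\Sbar\setminus\{|U|<\delta\eta\},\label{far}\\
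|\nabla f_\Gamma+\eta\nabla\tau|&<\frac{\eta}{2C}&&\text{on }\mathcal B=\{|U|\le(1+2C)\delta\eta\}.\label{near}
\end{align}

To see \eqref{far}, consider any points $U\in\Sbar$, depending on $\eta$, with $f_\Gamma(U)\ge f_\Gamma(U_0)$. They tend to $U_0$ as $\eta\to0$, by compactness and the uniqueness of the maximiser in \eqref{spike}. Then \eqref{taylor} gives $|U+\eta\nu|^2\le(1+o(1))\eta^2$. In particular $|U|=O(\eta)$, and $\tau(U)\ge0$ yields $\langle U,\nu\rangle\ge-O(\eta^2)$. Hence
\[
|U|^2=|U+\eta\nu|^2-2\eta\langle U,\nu\rangle-\eta^2\le o(\eta^2),
\]
which proves \eqref{far}. On $\mathcal B$, \eqref{taylor} gives $\nabla f_\Gamma+\eta\nabla\tau=-U+o(\eta)$. The norm of this vector is at most $\eta/(4C)+o(\eta)$, which proves \eqref{near}.

Fix such an $\eta$, small enough that \eqref{edge} applies on $\mathcal B$ and $|\nabla\tau|\le2$ there. Both \eqref{far} and \eqref{near} are strict inequalities on compact sets, so they persist for all $\Gamma$ in a neighbourhood of $I+\theta\Pi_V$. Fix any such $\Gamma$, and let $X$ be feasible with range $U$.

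If $U$ is outside $\{|U|<\delta\eta\}$, then \eqref{far} bounds $f^\star-f_\Gamma(U)$ below by a positive constant. This gives \eqref{main}, because $\cond(X)\ge1$. Otherwise $\tau(U)\le2\delta\eta$, so the point $U'$ in \eqref{edge} lies in $\mathcal B$. Integrating \eqref{near} along the segment from $U$ to $U'$ gives
\[
f^\star-f_\Gamma(U)\ \ge\ f_\Gamma(U')-f_\Gamma(U)\ \ge\ \eta\tau(U)-\frac{\eta}{2C}|U-U'|\ \ge\ \frac\eta2\tau(U).
\]
By \eqref{edge}, $\tau(U)\ge(C\cond(X))^{-1/a}$. This proves Part i).

For Part ii), let $Y_\star$, with rows $y_i^*$, be an orthonormal basis of a maximiser of $f_\Gamma$ on $\Sbar$. There are feasible matrices $Y_lH_l$ with a common zero pattern such that $Y_l\to Y_\star$ and $\|H_l\|_F=1$. Let $T_i$ be the set of zero positions in row $i$. Let $\Sigma$ be the set of pairs $(\varepsilon,t)$ of positive numbers for which some $H\in\R^{p\times p}$ satisfies
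\begin{equation}\label{formula}
\|H\|_F\le1,\qquad\det(H)^2\ge t,\qquad\|\Pi_{\range(H_{T_i})}\,y_i\|\le\varepsilon\quad\text{for all }i.
\end{equation}
The matrices $H_l$ show that $\mu(\varepsilon)=\sup\{t:(\varepsilon,t)\in\Sigma\}$ lies in $(0,1]$ for every $\varepsilon>0$. After squaring and clearing the Gram determinants, \eqref{formula} consists of polynomial inequalities of degree at most $2p+2$.

We use the following case of quantifier elimination \cite[Theorem 14.16]{BPR}. A subset of $\R^2$ defined with $\ell$ existential quantifiers and any number of real polynomials of degree at most $D\ge2$ has a quantifier-free description by polynomials of degree $D^{O(\ell)}$.

The boundary point $(\varepsilon,\mu(\varepsilon))$ of $\Sigma$ is therefore a zero of one of finitely many nonzero polynomials $q(\varepsilon,t)$ of degree at most $b=(2p)^{O(p^2)}$. After dividing by powers of $t$, none of the polynomials $q(\varepsilon,0)$ vanishes identically. For small $\varepsilon$ and the appropriate $q$, we obtain
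\[
c\,\varepsilon^b\le|q(\varepsilon,0)|=|q(\varepsilon,0)-q(\varepsilon,\mu(\varepsilon))|\le C\mu(\varepsilon).
\]
Choose $H$ satisfying \eqref{formula} with $t=\mu(\varepsilon)/2$, so that $\cond(H)\le1/|\det H|=O(\varepsilon^{-b})$. Form $Y$ by projecting each $y_i$ onto $\range(H_{T_i})^\perp$. Then $Y=Y_\star+O(\varepsilon)$. For small $\varepsilon$, the matrix $X=YH$ is feasible, has objective value $f^\star-O(\varepsilon)$, and has condition number $O(\varepsilon^{-b})$. Rescaling $\varepsilon$ and enlarging $C$ gives Part ii).

\appendix

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

For $\omega=(H,(F_T))\in\cC$ near $\omega^0$, we also define $F_\emptyset=0$, $F_{\{j\}}=\R h_j$ and $F_{[p]}=\R^p$. We divide the $n$ rows into groups, indexed by the sets $T\in\cL$ and by these additional sets. Group $T$ has $n_T$ rows, which are intended to vanish exactly in the columns $T$.

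Start with $n_T=p$ for $T\in\cL$ and $n_{\{j\}}=4p^2$. This uses $n_0\le4p^3+2p^2$ rows and allows $k_0\le pn_0$ nonzero entries. Since $pn_0+p^2\le5p^4$, \eqref{krange} shows that $N=\lceil(k-k_0)/p\rceil$ satisfies $p\le N\le n-n_0$. Take $N$ further rows, and assign $Np-(k-k_0)$ of them to group $\{1\}$ and the others to group $\emptyset$. Assign all remaining rows to group $[p]$. With $z_j=\sum_{T\ni j}n_T$, we then have
\begin{equation}\label{zeros}
\sum_{j=1}^pz_j=np-k,\qquad z_j\ge n_{[p]}+4p^2.
\end{equation}

Choose the rows of $Y^0\in\R^{n\times p}$ in group $T$ generically in $(F^0_T)^\perp$. Then any $p-|T|$ of them are independent. By separation, none of them is orthogonal to an $h_j^0$ with $j\notin T$. Two singleton groups already span $\R^p$, so $U_0=\range(Y^0)$ has dimension $p$.

For any $Y$, let $Y[\omega]$ be obtained by projecting the rows of each group $T$ onto $F_T^\perp$. If $\omega=\Phi(H)$, then $\|Y[\omega]H\|_0\le k$. By continuity,
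\begin{equation}\label{inclosure}
\range(Y[\omega])\in\Sbar\quad\text{whenever $\omega\in\cC$ is near $\omega^0$ and $Y[\omega]$ has rank $p$.}
\end{equation}
In particular $U_0\in\Sbar$.

For $U$ near $U_0$, put $Y=\Pi_UY^0$, which is a basis of $U$ close to $Y^0$. Let the $j$th column of $H(U)$ be the vector $h$ that is orthogonal to the first $p-1$ rows of $Y$ in group $\{j\}$ and satisfies $\langle h,h_j^0\rangle=\|h_j^0\|^2$. This map is smooth, and $H(U_0)=H^0$.

We next show that a feasible $X$ with range $U$ must have the intended zero pattern. Say that a column $Yh$ of $X$ has \emph{type} $j$ if it has at least $p-1$ zeros in group $\{j\}$. The corresponding rows of $Y$ are close to a basis of $(h_j^0)^\perp$, so $\R h$ is close to $\R h_j^0$. Such a column therefore has no zero in any group $T$ with $j\notin T$. In particular, it has no other type.

Call the first column of each type \emph{leading}, and call all other columns, with or without a type, \emph{surplus}. To the leading column of type $j$, charge its own zeros outside group $\{j\}$. In each row of group $\{j\}$, also charge to it the first zero that lies in a column of type $j$, if there is one. It is charged at most $z_j$ zeros in total.

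All uncharged zeros lie in surplus columns. A surplus column has at most $n_{[p]}$ zeros in group $[p]$, at most $2p^2$ in the groups of $\cL$, and at most $p-1$ in group $\emptyset$. It has at most $p-2$ in each singleton group other than that of its type. In the group of its type it has at most $(p-1)(p-2)$ uncharged zeros, because two independent columns share at most $p-2$ zeros there. Its uncharged zeros thus number at most
\[
n_{[p]}+2p^2+(p-1)+p(p-2)+(p-1)(p-2)<n_{[p]}+4p^2.
\]
There are as many surplus columns as missing types. If a type were missing, then by \eqref{zeros} the matrix $X$ would have fewer than $np-k$ zeros and would be infeasible. Each type therefore occurs once, and \eqref{zeros} forces the column of type $j$ to vanish on every group $T\ni j$. Up to the order of its columns,
\[
X=YH(U)D\qquad\text{with $D$ diagonal and invertible.}
\]

It follows that $H(U)$ is invertible. Moreover, $\range(H(U)_T)$ is the orthogonal complement of the first $p-|T|$ rows of $Y$ in group $T$, and so tends to $F_T^0$. This proves Item 1. Item 2 follows from
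\[
\sigma_{\min}(X)\le\|Y\|\,\sigma_{\min}(H(U))\,\|D\|,\qquad\sigma_{\max}(X)\ge\|D\|\min_j\|YH(U)e_j\|.
\]

For Item 3, let $Y'=Y[\omega']$ and $U'=\range(Y')$. Since $Y=Y[\Phi(H(U))]$, the distance bound holds, and $U'\in\Sbar$ by \eqref{inclosure}. Write $\Pi_{U'}Y^0=Y'G$ with $G$ invertible. The $j$th column of $GH(U')$ is orthogonal to $p-1$ independent rows of $Y'$ in group $\{j\}$, so it is a multiple of the $j$th column of $H'$. Hence $H(U')$ is singular, which proves Lemma \ref{lem:rigid}.

Suppose finally that each column is allowed $k'$ nonzero entries, where $7p^3\le k'\le n-7p^3$. Take $n_T=p$ for $T\in\cL$, $n_{\{j\}}=6p^2-p\,|\{T\in\cL:j\in T\}|$ and $n_{[p]}=n-k'-6p^2$, and put the other rows in group $\emptyset$. Then every $z_j$ equals $n-k'$, and the proof applies with $k=pk'$. It shows that the total and the column-wise constraints agree near $U_0$. By \eqref{far}, the two programs have the same value, so Theorem \ref{thm:open} i) holds for the column-wise program too.

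\section{Proof of Lemma \ref{lem:config}}\label{app:config}

It suffices to treat $p=30d+43$. Any further columns can be taken to be new basis vectors that belong to no line.

\paragraph{The equations.}
Let $c_i=(2/3)^{3^i}$ and $B=\{c_0,\dots,c_d\}\cup\{c_0^2,\dots,c_{d-1}^2\}$, and put
\[
\Lambda=\{0,\pm1,\pm2,3,\pm4\}\cup\{b,3b,-2b:\ b\in B\}.
\]
The only repetition in this list is $3c_0=2$, so $|\Lambda|=6d+10$. Set $\xi_0=0$ and $\xi_1=1$. For every other $\lambda\in\Lambda$, let $\xi_\lambda$ be a variable near $\lambda$.

We impose the \emph{additive} equation $\xi_\alpha+\xi_\beta=\xi_\gamma+\xi_\delta$ for each of the following quadruples $(\alpha,\beta;\gamma,\delta)$:
\begin{gather*}
(1,1;2,0),\quad(1,2;3,0),\quad(2,2;4,0),\quad(4,-4;0,0),\quad(-2,1;-1,0),\\
(3b,-2b;b,0)\quad\text{for }b\in B.
\end{gather*}
We impose the \emph{multiplicative} equation $\xi_\alpha\xi_\beta=\xi_\gamma\xi_\delta$ for
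\[
(3c,3c;3c^2,3),\quad(3c,3c^2;3c^3,3),\quad(c,-2c;-2c^2,1),\quad(c,c^2;c^3,1),
\]
where $c$ runs through $c_0,\dots,c_{d-1}$, and also for
\begin{equation}\label{last}
(c_d,3;3c_d,1),\qquad(-2,-2;-4,-1).
\end{equation}
These $6d+8$ equations all hold at $\xi_\lambda=\lambda$. In each of them $\{\alpha,\beta\}\cap\{\gamma,\delta\}=\emptyset$, and no multiplicative quadruple contains $0$.

Put $x=\xi_{c_0}-c_0$ and $y=\xi_{-2}+2$. The equations other than \eqref{last} can be solved one after another, each for one new variable. The first five give $\xi_\lambda=\lambda$ for $\lambda=2,3,\pm4$, and $\xi_{-1}=y-1$. In particular $\xi_{3c_0}=3c_0$. For $c=c_0,\dots,c_{d-1}$ in turn, we then get
\begin{gather*}
\xi_{3c^2}=3c^2,\qquad\xi_{3c^3}=3c^3,\qquad\xi_{-2c}=\xi_c-3c,\qquad\xi_{-2c^2}=\xi_c^2-3c\,\xi_c,\\
\xi_{c^2}=\xi_c^2-3c\,\xi_c+3c^2,\qquad\xi_{c^3}=c^3+(\xi_c-c)^3.
\end{gather*}
Lastly $\xi_{-2c_d}=\xi_{c_d}-3c_d$. Thus $\xi_{c_d}=c_d+x^a$, and the two equations \eqref{last} become $3x^a=0$ and $(y-2)^2+4(y-1)=y^2=0$.

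\paragraph{The configuration.}
Let $\R^r$ have a basis consisting of $e_0$, $e_\infty$ and one vector $e_G$ for each equation $G$. The \emph{base line} $T_0$ consists of the columns $P^0_\infty=e_\infty$ and $P^0_\lambda=e_0+\lambda e_\infty$ for $\lambda\in\Lambda$. For each $G=(\alpha,\beta;\gamma,\delta)$, add four columns $P^0_{Gi}=e_G+u_i$, where
\[
u_1=0,\qquad u_2=e_\infty,\qquad u_3=\frac{e_0+\alpha e_\infty}{\alpha-\delta},\qquad u_4=\frac{e_0+\gamma e_\infty}{\gamma-\beta}.
\]
Label the six pairs $ij$ as follows:
\[
\begin{array}{c|cccccc}
ij&12&13&24&14&23&34\\\hline
\ell(ij)&\infty&\alpha&\beta&\gamma&\delta&\infty\text{ if additive, }0\text{ if multiplicative}
\end{array}
\]
Then $u_i-u_j$ is a nonzero multiple of $P^0_{\ell(ij)}$. This is immediate for the first five pairs, and for the pair $34$ it follows from the equation $G$ and $\alpha\ne\gamma$. Let $\cL$ consist of $T_0$ and all the triples $\{Gi,Gj,\ell(ij)\}$. There are $(6d+11)+4(6d+8)=p$ columns and $36d+49\le2p$ lines, and $r=6d+10$.

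The columns are pairwise independent, and the span of the base line contains no column $Gi$. The span of a triple meets that of the base line only in $\R P^0_{\ell(ij)}$, and contains no column belonging to another equation. It contains no third column $Gl$ either, because pairs with a common index have different labels. This proves Item 1.

\paragraph{The ideal.}
If two columns of $P_T$ are independent, then its $3\times3$ minors generate the same ideal as the coordinates of its other columns modulo the span of those two. Consider first the conditions from $T_0$ and from the pairs $12,13,14$. Each places a new column in the span of two earlier ones. They thus have independent differentials and generate the ideal of a submanifold.

On this submanifold, write $P_1=b_0+b_\infty$ with $b_0$ parallel to $P_0$ and $b_\infty$ parallel to $P_\infty$. Up to nonzero scale factors, the columns are then
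\[
P_\lambda\sim b_\lambda:=b_0+\xi_\lambda b_\infty,\qquad P_{Gj}\sim P_{G1}+t_jb_{\ell(1j)}\quad(j=2,3,4).
\]
The vectors $b_0,b_\infty,P_{G1}$, the variables $\xi_\lambda$, the nonzero numbers $t_j=t_j(G)$ and the scale factors of the columns other than $P_1,P_{G1}$ form a coordinate system.

Each remaining line of $G$ lies in the span of the independent vectors $P_{G1},b_0,b_\infty$, so it contributes a single determinant to the ideal. Up to units, the pairs $23$ and $24$ contribute
\[
t_3(\xi_\alpha-\xi_\delta)-t_2,\qquad t_4(\xi_\gamma-\xi_\beta)-t_2,
\]
which eliminate $t_3$ and $t_4$. The pair $34$ contributes $t_3-t_4$ in the additive case and $t_3\xi_\alpha-t_4\xi_\gamma$ in the multiplicative case. After the elimination, this is a unit times the difference of the two sides of $G$.

Now eliminate the variables $\xi_\lambda$ as above. We reach a submanifold with coordinates $(x,y,s)$, whose ideal is contained in the ideal of minors and on which the minors generate $(x^a,y^2)$. Extend these coordinates to $\R^{r\times p}$ so that the submanifold is $\{z=0\}$. This proves Item 2.

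\paragraph{The kernel.}
The space $K_T$ of the triple $\{Gi,Gj,\ell(ij)\}$ is spanned by a vector $\kappa_{ij}=-\kappa_{ji}$ with entries $1$ at $Gi$ and $-1$ at $Gj$, and a nonzero entry at $\ell(ij)$. The entries of any vector of $K$ at $G1,\dots,G4$ sum to zero, so these vectors and $K_{T_0}$ span $K$. The space $K_{T_0}$ has a basis $\rho_\lambda$, $\lambda\in\Lambda\setminus\{0\}$, where $\rho_\lambda$ is supported in $\{0,\infty,\lambda\}$ and has entry $1$ at $\lambda$.

Let $L$ be a map as in Item 3. Each $\kappa_{ij}$ is an eigenvector of $L$. The triangle sum $\kappa_{ij}+\kappa_{jl}+\kappa_{li}$ lies in $K_{T_0}$, and its support is exactly its three labels. Its image also lies in $K_{T_0}$ and so vanishes at $Gi,Gj,Gl$, which makes the three eigenvalues equal. Hence all six vectors of $G$, and all its triangle sums, have a common eigenvalue $\mu_G$.

If $G$ is additive, the triangles $123$ and $234$ give multiples of $\rho_\alpha$ and $\rho_\beta$. When $\gamma\neq0$, the triangle $124$ then shows that $\rho_\gamma$ is an eigenvector too. Every nonzero $\lambda\in\Lambda$ occurs in an additive equation, so every $\rho_\lambda$ is an eigenvector. For any $G$, expanding its triangle sums in this basis shows that $\rho_\lambda$ has eigenvalue $\mu_G$ whenever $\lambda\ne0$ occurs in $G$.

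Equations with a common nonzero entry therefore have the same eigenvalue. The first five additive equations are connected in this way. Every multiplicative equation shares $1$, $3$ or $-2$ with one of them, and $(3b,-2b;b,0)$ shares $b$ with a multiplicative equation. So all the $\mu_G$ agree and $L$ is scalar, which proves Lemma \ref{lem:config}.

\section{Proof of Lemma \ref{lem:cusp}}\label{app:cusp}

Let $H^0=\left[\begin{smallmatrix}P^0\\0\end{smallmatrix}\right]\in\R^{p\times p}$, and choose $W\in\R^{(p-r)\times p}$ that maps $K$ isomorphically onto $\R^{p-r}$. Every $H$ near $H^0$ has a unique factorisation
\begin{equation}\label{chart}
H=\begin{bmatrix}I&0\\D&I\end{bmatrix}\begin{bmatrix}I&0\\0&E\end{bmatrix}\begin{bmatrix}P\\W\end{bmatrix},
\end{equation}
with $(P,D,E)$ near $(P^0,0,0)$. We set $x(H)=x(P)$. The outer factors are well conditioned, so $\sigma_{\min}(H)$ and $\sigma_{\min}(E)$ are comparable.

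For each line $T$, fix two indices $i,j\in T$, and let $N_T=\range(P^0_T)^\perp\subset\R^r$. For each other $l\in T$, there are unique numbers $\alpha,\beta$, analytic in $P$, with $P_l-\alpha P_i-\beta P_j\in N_T$. Collect the vectors $e_l-\alpha e_i-\beta e_j$ as the columns of $R_T(P)$, and put $\phi_T(P)=PR_T(P)$. The columns of $R_T^0=R_T(P^0)$ form a basis of $K_T$. For invertible $H$ and any $\varepsilon\neq0$,
\begin{equation}\label{flat}
\range(H_T)=\begin{bmatrix}I&0\\D&I\end{bmatrix}\range\begin{bmatrix}P_i&P_j&\phi_T(P)/\varepsilon\\EW_i&EW_j&(E/\varepsilon)WR_T(P)\end{bmatrix}.
\end{equation}
Let $\phi$ list the entries of all the $\phi_T$. These generate the ideal of minors. By Item 2 of Lemma \ref{lem:config}, there are therefore analytic matrices $M,M'$ with
\begin{equation}\label{ideal}
\phi=M\psi,\qquad\psi=M'\phi.
\end{equation}

To define $\omega^0$, follow the curve $(x,y,z,s)=(t^2,t^a,0,0)$, $D=0$, $E=\varepsilon I$, with $\varepsilon=t^{2a}$. Along it $\psi/\varepsilon=(1,1,0)$. By \eqref{ideal}, $\phi/\varepsilon$ tends as $t\to0$ to a limit $u=(u_T)$ satisfying $M'(P^0)u=(1,1,0)$. The matrix $WR_T^0$ has full column rank, so the spaces \eqref{flat} tend to
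\begin{equation}\label{limit}
F_T^0=\range\begin{bmatrix}P^0_i&P^0_j&u_T\\0&0&WR_T^0\end{bmatrix}.
\end{equation}
This space meets $\R^r\oplus0$ exactly in $\range(P_T^0)\oplus 0$. By Item 1 of Lemma \ref{lem:config}, the point $\omega^0=(H^0,(F^0_T))\in\cC$ is separated.

Now consider an arbitrary sequence of invertible $H$ with $\Phi(H)\to\omega^0$. Let $(\hat\phi,\hat E)\ne0$ be any limit point of $(\phi,E)/\|(\phi,E)\|$. By \eqref{flat} and $D\to0$, the columns of the matrix on the left below lie in $F_T^0$. They also lie in $N_T\oplus\R^{p-r}$, as do the columns of the last block in \eqref{limit}. Hence, for some square matrix $\Theta_T$,
\[
\begin{bmatrix}\hat\phi_T\\\hat EWR_T^0\end{bmatrix}=\begin{bmatrix}u_T\\WR_T^0\end{bmatrix}\Theta_T.
\]
The lower block says that $\hat E$ maps each $WK_T$ into itself. Item 3 of Lemma \ref{lem:config} gives $\hat E=\lambda I$. It follows that $\Theta_T=\lambda I$, that $\hat\phi=\lambda u$, and hence that $\lambda\ne0$. This holds for every limit point. With $\varepsilon=\tr(E)/(p-r)$, and using \eqref{ideal}, we conclude that
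\begin{equation}\label{ratios}
E/\varepsilon\to I,\qquad\phi/\varepsilon\to u,\qquad(x^a,y^2,z)/\varepsilon\to(1,1,0)\qquad\text{as }\Phi(H)\to\omega^0.
\end{equation}
Near $\omega^0$, the ratio $y^2/\varepsilon$ is thus positive, and so $\varepsilon>0$. Since $a$ is odd, $x>0$ as well. Also $\sigma_{\min}(E)/x^a\to1$, which proves Item 1. Because $a\ge3$, \eqref{ratios} further shows that $y$, $z$ and $E$ are all $O(x)$.

For Item 2, fix $H$ with $\Phi(H)$ near $\omega^0$. For $0\le t\le1$, let $P(t)$ have coordinates $(t^2x,t^ay,t^{2a}z,s)$, and let $H(t)$ correspond to $(P(t),D,t^{2a}E)$ in \eqref{chart}. Then $H(1)=H$, the matrix $H(t)$ is invertible for $t>0$, and $H(0)$ is singular. Both $P(t)-P$ and $H(t)-H$ are $O(x)$.

Since $\psi(P(t))=t^{2a}\psi(P)$, formula \eqref{flat} for $H(t)$, with $t^{2a}\varepsilon$ in place of $\varepsilon$, has the last block
\[
\begin{bmatrix}\big(M(P(t))\,\psi(P)/\varepsilon\big)_T\\(E/\varepsilon)\,WR_T(P(t))\end{bmatrix}.
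\]
This block converges as $t\to0$. It differs from its value at $t=1$ by $O(x)$, because $\psi(P)/\varepsilon$ and $E/\varepsilon$ are bounded. By \eqref{ratios}, the whole matrix stays close to the full-rank matrix in \eqref{limit}, near which the range is a Lipschitz function of the matrix. Therefore $\omega'=\lim_{t\to0}\Phi(H(t))$ exists, belongs to $\cC$, and lies within $O(x)$ of $\Phi(H)$. This proves Lemma \ref{lem:cusp}.

\end{document}
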